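# A Tight $n^{\Theta(\log n)}$ Bound for Parametric Constrained Network Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many sets of active constraints the equilibrium of the Towsley–Wynter routing game can have as its data move along a line segment. The network is complete bipartite with $n$ nodes, the payoffs are quadratic with unit weights, and the equilibrium is the one with common capacity multipliers. The worst case is $n^{\Theta(\log n)}$. The lower bound holds when only the loads vary, and a single sender then switches between constrained and unconstrained that many times. Hence the node ordering behind the $O(n\log n)$ algorithm for this game cannot be extended to all equilibria with unused links by a constant number of rounds of polynomially many linear comparisons.

## 1 Introduction

We study the game of Towsley and Wynter [16], in which overloaded nodes route work to nodes with spare capacity. Its data are one load per sender, and one capacity and one preference parameter per receiver. The game is meant to be solved again whenever the loads change, so it is natural to ask how complicated the dependence of the equilibrium on the loads can be.

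Towsley and Wynter place all nodes in one sorted list, of which the constrained nodes form a prefix. Binary search on the list gives their $O(n\log n)$ algorithm. Their formulas carry no multipliers for the nonnegativity of the flows, so they describe the equilibrium when the flows they return are nonnegative. We ask how much of this structure remains in general.

Harks and Timmermans [9] compute equilibria of splittable singleton congestion games with player-specific affine costs in polynomial time, and apply this to multimarket Cournot games. Hajiaghayi and Mahdavi [8] give complexity thresholds for network Cournot games with nonlinear demand. Both papers treat a single instance without shared capacity constraints.

Klimm and Warode [11] trace equilibria of splittable congestion games as the demands are scaled. For nondegenerate games with player-independent affine costs, their running time is polynomial in the network size and the number of breakpoints. Wardrop equilibria can have exponentially many breakpoints on nested Braess networks [10, 6]. Those examples use a specially designed graph and link costs, neither of which is available here. Cominetti et al. [3] exhibit exponentially many active regimes on parallel links, counted over the whole demand space rather than along a line.

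The order $n^{\Theta(\log n)}$ is known for parametric shortest paths. The lower bound is due to Carstensen [2]. It was simplified by Mulmuley and Shah [13] and extended to planar graphs by Gajjar and Radhakrishnan [5]. The upper bound is due to Gusfield [7], whose halving argument we adapt. Our lower bound has the same recursive growth as Carstensen's, but uses a different construction.

In this paper, we prove that the unit-weight game with common capacity multipliers has $n^{\Theta(\log n)}$ active sets along a segment in the worst case. We are not aware of an earlier superpolynomial lower bound or subexponential upper bound for this game. The effect needs both saturated receivers and unused links, since only $O(n^4)$ of the active sets lack one or the other. The lower bound applies to methods that trace the equilibrium, and it shows that $\Omega(\log n)$ rounds of polynomially many linear comparisons are needed to classify one sender. It does not exclude a fast sequential algorithm for a single instance.

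Section 2 defines the model. Section 3 characterizes the equilibrium and treats the two easy cases. Sections 4 and 5 prove the upper and lower bounds.

## 2 Preliminaries

Let $S$ be the set of senders and $R$ the set of receivers, with $n=|S|+|R|$. The data are positive loads $A_i$, capacities $C_k$ and preferences $\beta_k$. As in (3)–(6) of [16], sender $i$ maximizes

$$U_i(x)=\sum_{k\in R}x_{ik}\Big(\beta_k-\sum_{l\in S}x_{lk}\Big)$$

over its own flows, subject to

$$\sum_{k}x_{ik}\le A_i,\qquad \sum_{l}x_{lk}\le C_k,\qquad x_{ik}\ge 0. \tag{1}$$

By *the equilibrium* we mean the one in which all senders have the same multiplier $\lambda_k\ge0$ for the capacity of receiver $k$. It is the normalized equilibrium of Rosen [14] with equal weights, and it is the one sought in [16].

The *active set* consists of the constraints in (1) that hold with equality. A node is *constrained* if its load or capacity constraint is active. A *segment* is a family of positive data depending affinely on a parameter $\theta$ in a compact interval. We write $y^+=\max(y,0)$.

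## 3 Optimal solutions

For $u\in\mathbb R^R$ and $v\in\mathbb R^S$, put

$$f(t)=\sum_k(u_k-t)^+,\qquad g(t)=\sum_i(t-v_i)^+ .$$

**Lemma 1** *The equilibrium exists and is unique. A flow $x$ is the equilibrium if and only if $x_{ik}=(u_k-v_i)^+$ for some $u,v$ such that, for all $k$ and $i$,*

$$g(u_k)\le C_k,\quad u_k+g(u_k)\le\beta_k,\quad\text{with at least one equality}, \tag{2}$$

$$f(v_i)\le A_i,\quad v_i\ge0,\quad\text{with at least one equality}. \tag{3}$$

*Along a segment, each active set occurs on an interval, and $x$ is affine on that interval.*

**Proof.** Let $x_{\cdot k}=\sum_i x_{ik}$. The equilibrium conditions are the KKT conditions for maximizing the strictly concave function $\sum_k(\beta_kx_{\cdot k}-x_{\cdot k}^2/2)-\sum_{i,k}x_{ik}^2/2$ over (1). They take the stated form when $v_i$ is the multiplier of the load constraint and $u_k=\beta_k-x_{\cdot k}-\lambda_k$. A convex combination of two KKT solutions with the same active set is a KKT solution for the combined data, with that active set. ∎

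By (3), sender $i$ sends $f(v_i)=\min(A_i,f(0))$. The constrained senders are therefore those with $A_i\le f(0)$, and they form a prefix in the order of the loads.

**Lemma 2** *Among the active sets along a segment, $O(n^4)$ contain no nonnegativity constraint, and $O(n^4)$ contain no capacity constraint.*

**Proof.** Suppose that all flows are positive. By (2), receiver $k$ is constrained exactly when $(|S|+1)C_k-|S|\beta_k\le-\sum_iv_i$. This is the ordering of [16, Lemma 2]. The orders of the senders and the receivers change $O(n^2)$ times, and there are $O(n^2)$ pairs of prefixes.

Suppose instead that no receiver is constrained, so that $u_k+g(u_k)=\beta_k$ for all $k$. Put $\Phi(y)=y+\sum_i\min(A_i,y)$ and $\Psi(y)=\sum_k(\beta_k-y)^+$. For $t\ge0$,

$$\Psi(t+g(t))=f(t)+\sum_if(\max(t,v_i))=\Phi(f(t)).$$

Taking $t=0$ shows that sender $i$ is constrained exactly when $\Phi(A_i)\le\Psi(0)$. Taking $t=v_i$, and using $\Psi(0)>\Psi(\beta_k)$, shows that $x_{ik}>0$ exactly when $\Phi(A_i)>\Psi(\beta_k)$. These $n+1$ keys are affine on each of $O(n^2)$ intervals, and their order changes $O(n^2)$ times on each. ∎

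## 4 An $n^{O(\log n)}$ upper bound

Fix the data. The planes $\xi_1=-A_i$, $\xi_2=C_k$ and $\xi_3=\beta_k$ cut $\mathbb R^3$ into boxes, which we take to be closed below and open above. Define

$$p(\xi)=\max\big(1,\#\{i:\xi_1\ge-A_i\}\big),\qquad r(\xi)=\max\big(1,\#\{k:\xi_2<C_k,\ \xi_3<\beta_k\}\big).$$

The field $F=(r,p,p+1)$ is constant on each box and has positive components. A *trajectory* is a continuous piecewise linear curve $\xi:\mathbb R\to\mathbb R^3$ with right derivative $F(\xi)$. Moving from box to box shows that exactly one trajectory, up to a shift of time, passes through each point. Its *itinerary* is the sequence of at most $2n+1$ boxes that it visits. A *word* is a contiguous part of an itinerary.

**Lemma 3** *For fixed data there are $O(n^{14})$ words.*

**Proof.** Take two trajectories $\xi,\tilde\xi$ and two axes $a<b$. We claim that $\xi_b-\tilde\xi_b$, as a function of the $a$-th coordinate, is monotone to the right of any of its zeros.

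Parametrize both curves by $s=\xi_1$, and write $y=(\xi_2,\xi_3)$. Then $y'=(p(s),p(s)+1)/r(y)$, and $r$ is nonincreasing. Induction over the linear pieces shows that if $y(s_0)\ge\tilde y(s_0)$ componentwise, then $y-\tilde y$ is nondecreasing for $s\ge s_0$. Two vectors in $\mathbb R^2$ that agree in one coordinate are comparable, so the claim holds for $a=1$.

For $(a,b)=(2,3)$, a zero means that $y(s_0)=\tilde y(\tilde s_0)$, say with $s_0\le\tilde s_0$. Then $y\ge\tilde y$ from $\tilde s_0$ on. The first curve thus reaches every later value of $\xi_2$ with no larger $s$, and hence with $p\le\tilde p$. Since $d\xi_3/d\xi_2=1+1/p$, the claim follows.

For every pair of planes $\xi_a=c$ and $\xi_b=c'$, consider the two statements "$\xi_b\ge c'$ when $\xi_a=c$" and "$\xi_b>c'$ when $\xi_a=c$". No three of these statements take all eight combinations of truth values. Indeed, if two have the same $c$, one implies the other. Otherwise, order them by $c$. The combinations (true, false, true) and (false, true, false) would give a difference with signs $+,-,+$, contradicting the claim.

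Sauer's lemma [15] says that a family of subsets of an $M$-set that shatters no triple has at most $1+M+\binom M2$ members. So there are $O(n^4)$ truth patterns for each pair of axes. The three patterns determine the order, with ties, in which all planes are crossed. This gives $O(n^{12})$ itineraries, each containing $O(n^2)$ words. ∎

**Theorem 1** *Along any segment of data $(A,C,\beta)$, the equilibrium has $n^{O(\log n)}$ active sets.*

**Proof.** Split the segment into $O(n^2)$ points and intervals on which the orders, with ties, of the $A_i$, of the $C_k$ and of the $\beta_k$ are fixed. We work on one of them. The boxes can then be labelled independently of $\theta$, and $F$ depends only on the label.

We first associate a word with the equilibrium. Let $t_0=\min v_i$ and $t_1=\max u_k$. The equilibrium flow is nonzero, so $t_0<t_1$. For $t\in[t_0,t_1)$, conditions (2) and (3) give

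$$v_i\le t\iff f(t)\le A_i,\qquad u_k>t\iff g(t)<C_k\text{ and }t+g(t)<\beta_k .$$

Hence $(-f(t),g(t),t+g(t))$ follows a trajectory on $[t_0,t_1]$. Take the word of that trajectory from time $t_0$ on.

We have $x_{ik}>0$ exactly when this word has a box with $\xi_1\ge-A_i$, $\xi_2<C_k$ and $\xi_3<\beta_k$. Receiver $k$ is unconstrained exactly when the word has a box with $\xi_2<C_k$ and $\xi_3\ge\beta_k$. The word and the number of constrained senders therefore determine the active set.

A sequence $B_1,\dots,B_L$ of distinct boxes is a word at $\theta$ exactly when there are points $\xi^j\in B_j$ and times $\tau_j>0$ with

$$\xi^{j+1}=\xi^j+\tau_jF(B_j)\in\overline{B_j}\qquad(j<L).$$

These conditions are linear in $(\theta,\xi,\tau)$, so each word occurs on an interval of $\theta$.

Let $w(L)$ count the words of length at most $L$ over all $\theta$, and let $K=O(n^{14})$ be the bound of Lemma 3. The endpoints of the intervals of these words cut the range of $\theta$ into $O(w(L))$ parts. On each part the set of such words is fixed and has at most $K$ members. A word of length at most $2L$ is a concatenation of at most two of them, so $w(2L)=O(K^2)\,w(L)$. Since $w(1)\le(n+1)^3$, we obtain $w(2n+1)=n^{O(\log n)}$. ∎

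## 5 An $n^{\Omega(\log n)}$ lower bound

The construction has three parts. First, we choose the data so that the equilibrium conditions become a recurrence on a vector in $\mathbb R^2$. Second, we show that a recurrence of this kind can compute a sawtooth with very many teeth if its coefficients can be tuned. Third, since unit weights allow no tuning, we approximate the required coefficients by sums of the available ones.

**Notation.** Let $\kappa\ge15$ be an absolute integer constant, to be fixed in Lemma 10. From now on $k$ denotes a sufficiently large integer. Put

$$T=m=81^k,\quad D=T^2,\quad J=T^\kappa,\quad \nu=2T^2J,\quad N=7\nu,\quad \varepsilon=\nu^{-5/2}.$$

Then $\varepsilon m\le D^{-20}$. Let $Q=2(2m+1)^k$ and $\Theta=\{\frac12,\frac32,\dots,Q-\frac12\}$.

**The network.** The senders are $0,\dots,N-1$ and the receivers are $1,\dots,N$. For $1\le j<N$, *gate* $j$ is the link from sender $j$ to receiver $j$.

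Divide the gates $\nu+1,\dots,2\nu$ into $T$ consecutive *stages*, and divide each stage into $2m$ *runs* of $J$ consecutive gates. Set $\delta_j=1$ in the even stages and $\delta_j=0$ for all other $j\le N$. Set $\sigma_j=-1$ in the first $m$ runs of each stage and $\sigma_j=1$ elsewhere. The data are

$$(C_j,\beta_j)=\begin{cases}\big(\binom{j+1}2,\ N^3\big),&\delta_j=0,\\[2pt] \big(N^3,\ j+\binom{j+1}2\big),&\delta_j=1,\end{cases}\qquad A_i=\binom{N-i+1}2+\tau a_i ,$$

where $\tau>0$ is small and the $a_i$ are affine functions of $\theta$ to be chosen.

We look for a solution of (2) and (3) with values $i+\tau v_i$ at the senders and $j+\tau u_j$ at the receivers. Thus $u$ and $v$ now denote deviations. For small $\tau$, link $(i,j)$ is used if $i<j$ and unused if $i>j$. Put

$$P_j=j+\delta_j,\qquad r_j=N+1-j,\qquad V_j=\sum_{i<j}v_i,\qquad W_j=\sum_{l\ge j}u_l .$$

Conditions (2) and (3) hold for all small $\tau$ provided that

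$$v_0=\omega^+/N,\quad\text{where }\omega=W_1-a_0, \tag{4}$$

$$P_ju_j-V_j+x_j=0,\quad W_{j+1}-(r_j-1)v_j+x_j=a_j,\quad x_j=(u_j-v_j)^+\quad(1\le j<N), \tag{5}$$

$$P_Nu_N=V_N. \tag{6}$$

Sender $0$ is then constrained exactly when $\omega\ge0$.

Let $\langle e,z\rangle$ be the alternating form $\det(z,e)$ on $\mathbb R^2$. Put $j'=j$ if $\sigma_j=-1$, and $j'=j+1$ otherwise. Define

$$\iota_j=\begin{pmatrix}0\\1\end{pmatrix},\quad M_j=\begin{pmatrix}1&0\\ \frac{j'+1}{j'r_j}&1-\frac1{r_j}\end{pmatrix}\qquad\text{if }\delta_j=0,$$

$$\iota_j=\begin{pmatrix}-1\\0\end{pmatrix},\quad M_j=\begin{pmatrix}1-\frac1{r_j}&\frac{j'}{(j'+1)r_j}\\0&1\end{pmatrix}\qquad\text{if }\delta_j=1.$$

With $\Pi_j=M_j\cdots M_1$ and $\Pi_0=I$, let

$$\tilde e_j=\operatorname{adj}(\Pi_{j-1})\,\iota_j\quad(j\le N),\qquad c_j=\frac{N}{r_j(r_j-1)P_j(P_j+1)}\quad(j<N).$$

**Lemma 4** *Let $\varphi_1,\dots,\varphi_N$ be affine functions of $\theta$. Starting from $z_0=0$, define*

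$$y_j=\langle\tilde e_j,z_{j-1}\rangle+\varphi_j(\theta)\quad(j\le N),\qquad z_j=z_{j-1}+c_j(\sigma_jy_j)^+\tilde e_j\quad(j<N). \tag{7}$$

*There are affine functions $a_i(\theta)$ such that, for all small $\tau$ and all $\theta\in\Theta$, sender $0$ is constrained exactly when $y_N\le0$.*

**Proof.** Regard $\omega$ as a free variable, and solve (5) successively, using $V_{j+1}=V_j+v_j$ and $W_{j+1}=W_j-u_j$. Put

$$\zeta_j=(X_j,Y_j)=\big(jW_j-r_jV_j,\ (j+1)W_j-r_jV_j\big),\qquad Z_j=\langle\iota_j,\zeta_j\rangle=P_jW_j-r_jV_j .$$

Dropping the index $j$, the two linear equations in (5) give $P(r-1)(u-v)=Pa-Z-(r+P)x$. Hence $x=(Pa-Z)^+/(r(P+1))$. For $\delta_j=0$, substitution gives

$$X_{j+1}=X+a,\qquad Y_{j+1}=\Big(1-\frac1r\Big)Y+\frac{j+1}{jr}X+a+\frac{(ja-X)^+}{rj(j+1)} .$$

For $\delta_j=1$, it gives

$$Y_{j+1}=Y+a,\qquad X_{j+1}=\Big(1-\frac1r\Big)X+\frac{j}{(j+1)r}Y+a-\frac{((j+1)a-Y)^+}{r(j+1)(j+2)} .$$

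The initial value is $\zeta_1=(a_0+\omega-\omega^+,\ 2a_0+2\omega-\omega^+)$, and (6) says that $Z_N=0$.

Both updates are monotone. Every $Y_j$ is strictly increasing in $\omega$, and so is every $X_j$ after the first gate with $\delta_j=1$. Thus $Z_N$ is a strictly increasing, continuous function of $\omega$ with finitely many linear pieces. It has a unique zero, which solves (4)–(6). Sender $0$ is therefore constrained exactly when $Z_N\le0$ at $\omega=0$.

Now set $\omega=0$. Using $(-y)^+=y^+-y$ when $\sigma_j=1$, we can write both updates as

$$\zeta_{j+1}=M_j\zeta_j+a_jo_j+\frac{(\sigma_j(Z_j-P_ja_j))^+}{r_jP_j(P_j+1)}\,\iota_j ,$$

with fixed vectors $o_j$. Let $\bar\zeta_j$ solve this recurrence without its last term, starting from $\bar\zeta_1=\zeta_1$. Put $z_{j-1}=\Pi_{j-1}^{-1}(\zeta_j-\bar\zeta_j)$. Since $\det\Pi_j=(r_j-1)/N$ and $\operatorname{adj}(M_j)\iota_j=\iota_j$, we obtain (7) with

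$$y_j=Z_j-P_ja_j,\qquad \varphi_j=\langle\iota_j,\bar\zeta_j\rangle-P_ja_j,\qquad a_N:=0 .$$

It remains to show that the linear map $(a_0,\dots,a_{N-1})\mapsto(\varphi_1,\dots,\varphi_N)$ is invertible. If $\varphi=0$, all $y_j$ vanish. Then (4)–(6) hold with $\omega=v_0=0$, $x_j=0$ and $u_j=v_j$. The equations $P_ju_j=V_j$ give $u=v=0$ by induction, and so $a=0$. ∎

Since $\operatorname{adj}(M_j)\iota_j=\iota_j$, the vector $\tilde e_j$ is constant on each stage. Call its value $e_t$ on stage $t$. As $T$ is odd, $\tilde e_j=e_1$ before the first stage and $\tilde e_j=e_T$ after the last. Write

$$d_{tt'}=\langle e_t,e_{t'}\rangle,\qquad \|z\|=\max_t|\langle e_t,z\rangle| .$$

**Lemma 5** *For $t<t'$, we have $1/D\le(-1)^td_{tt'}\le D$.*

**Proof.** Let $i$ be the last gate of stage $t$, and $j$ the first gate of stage $t'$. Then

$$-d_{tt'}=\det\Pi_i\cdot\langle\iota_j,M_{j-1}\cdots M_{i+1}\iota_i\rangle .$$

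So $(-1)^td_{tt'}$ is $\det\Pi_i$ times an entry of this product of nonnegative matrices. The entry is diagonal if $t'-t$ is odd, and off-diagonal otherwise.

We have $\prod_{l\le2\nu}(1-1/r_l)=5/7$. Hence $\det\Pi_i\in[5/7,1]$, and the diagonal entries are at least $5/7$. The row sums of $M_l$ are at most $1+1/r_l$, so all entries are $O(1)$. If $t'-t$ is even, each of the $\nu/T$ gates of stage $t+1$ contributes at least $(5/7)/(2N)$ to the relevant off-diagonal entry. That entry is therefore $\Omega(1/T)$. ∎

**Programs.** A *step* has a direction $e$, an offset $\varphi:\Theta\to\mathbb R$, and a function

$$h(y)=\sum_{i=1}^m\gamma_i(\sigma y-b_i)^+,\qquad \sigma=\pm1,\qquad \frac{\varepsilon}{4D^3}\le\gamma_i\le\varepsilon D^3, \tag{8}$$

with real thresholds $b_i$. It *reads* $y=\langle e,z\rangle+\varphi(\theta)$ and replaces the state $z$ by $z+h(y)e$. The Lipschitz constant of $h$ is at most $D^{-17}$.

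A *program* of length $L=9^l\le T$ starts from $z=0$ and performs steps with directions $e_{T/L},e_{2T/L},\dots,e_T$. The last step only reads, and its reading is the output. Since $T/L$ is odd, Lemma 5 still holds when these directions are renumbered $1,\dots,L$.

The network supplies only affine offsets. To simulate other offsets, we need to add a nonlinear function of $\theta$ to the state without disturbing what the state already contains. The next identity makes this possible.

**Lemma 6** *Let $e_1,\dots,e_4$ be pairwise independent, and let $pq=p+q$. Put*

$$\rho_1=\frac{d_{24}}{d_{12}d_{14}},\quad\rho_2=\frac{d_{13}}{d_{12}d_{23}},\quad\rho_3=\frac{d_{24}}{d_{23}d_{34}},\quad\rho_4=\frac{d_{13}}{d_{14}d_{34}},$$

*and $(\alpha_1,\dots,\alpha_4)=(\rho_1p,\rho_2q,\rho_3p,\rho_4q)$. Then the shears $S_tz=z+\alpha_t\langle e_t,z\rangle e_t$ satisfy $S_4S_3S_2S_1=I$.*

**Proof.** We use the identities $d_{ac}e_b=d_{bc}e_a+d_{ab}e_c$ and $d_{13}d_{24}=d_{12}d_{34}+d_{14}d_{23}$, together with $(1-p)q=-p$ and $(1-q)p=-q$. They give

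$$S_1e_4=(1-p)e_4+p\frac{d_{14}}{d_{12}}e_2,\qquad S_2S_1e_4=(1-p)e_4-p\frac{d_{34}}{d_{23}}e_2=S_3^{-1}e_4,$$

$$S_2S_1e_1=(1-q)e_1-q\frac{d_{12}}{d_{23}}e_3,\qquad S_3S_2S_1e_1=(1-q)e_1+q\frac{d_{14}}{d_{34}}e_3=S_4^{-1}e_1 .$$

The product therefore fixes both $e_4$ and $e_1$. ∎

Given integer *knots* $0\le n_1<\dots<n_m\le Q$, put $n_{m+1}=\infty$. Let $G$ and $H$ be the continuous functions that vanish on $(-\infty,n_1]$ and have slopes $\varepsilon i$ and $\varepsilon i/(1+\varepsilon i)$, respectively, on $(n_i,n_{i+1})$. In particular, $G(s)=\varepsilon\sum_i(s-n_i)^+$.

**Lemma 7** *Let $e_1,\dots,e_9$ denote nine consecutive directions of a program. Let $\mu>0$ and $|\lambda|,|\lambda'|\le\mu$. There are vectors $w,w'$ with $\langle e_9,w\rangle=\lambda$ and $\langle e_9,w'\rangle=\lambda'$, and eight steps with directions $e_1,\dots,e_8$ and offsets $\pm\mu_ts$, that map*

$$z\mapsto z+G(s)w+H(s)w'$$

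*whenever $s\in\mathbb Z+\frac12$ and $\|z\|\le\mu/8$. The $\mu_t$, the absolute values of the thresholds, $\|w\|$ and $\|w'\|$ are at most $(DQ)^{O(1)}\mu$.*

**Proof.** *Slopes.* For $0\le i\le m$, let $p_i=-\varepsilon i$ and $q_i=\varepsilon i/(1+\varepsilon i)$, so that $p_iq_i=p_i+q_i$. Apply Lemma 6 to $e_1,\dots,e_4$ with $(p_i,q_i)$, and to $e_5,\dots,e_8$ with $(q_i,p_i)$. This gives numbers $\rho_t$ and $\alpha_t^i$ for $t\le8$, with $D^{-3}\le|\rho_t|\le D^3$.

Give step $t$ the sign $\sigma_t$ of $\alpha_t^1$, the weights $\gamma_{ti}=|\alpha_t^i|-|\alpha_t^{i-1}|$, and the offset $\sigma_t\mu_ts$. The weights satisfy (8). When exactly the first $i$ terms of $h_t$ are positive, its slope is $\alpha_t^i$.

*Amplitudes.* Suppose that all eight steps use their $i$-th slope. The derivative of the final state with respect to $s$ is then

$$\sum_t\sigma_t\mu_t\,\alpha_tS_8\cdots S_{t+1}e_t .$$

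By Lemma 6, the vectors $\alpha_tS_8\cdots S_{t+1}e_t$ for $t=1,2,3,4$ are

$$\alpha_1e_1,\qquad\alpha_2e_2-\alpha_1\alpha_2d_{12}e_1,\qquad\alpha_3e_3+\alpha_3\alpha_4d_{43}e_4,\qquad\alpha_4e_4,$$

and likewise for $t=5,\dots,8$. Take $\mu_2=\mu_3=\mu_6=\mu_7=\mu$. Since $p_iq_i=p_i+q_i$, the derivative equals $-p_iw+q_iw'$, where

$$w=\mu_1|\rho_1|e_1+\mu_8|\rho_8|e_8+\bar w,\qquad w'=\mu_4|\rho_4|e_4+\mu_5|\rho_5|e_5+\bar w' .$$

Here $\bar w,\bar w'$ do not depend on $i,\mu_1,\mu_4,\mu_5,\mu_8$, and their norms are at most $8D^8\mu$.

By Lemma 5, the numbers $|\rho_1|d_{91}$ and $|\rho_8|d_{98}$ have opposite signs and absolute values in $[D^{-4},D^4]$. We can therefore solve $\langle e_9,w\rangle=\lambda$ with $\mu_1,\mu_8\in[\mu,10D^{12}\mu]$. Choose $\mu_4,\mu_5$ in the same way to obtain $\langle e_9,w'\rangle=\lambda'$.

*Thresholds.* Run the steps from $z=0$, with $s$ real. The readings are

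$$y_t(s)=\sigma_t\mu_ts+\sum_{t'<t}d_{tt'}h_{t'}(y_{t'}(s)).$$

Define the thresholds successively by $b_{ti}=\sigma_ty_t(n_i)$. By induction on $t$, the slopes of $\sigma_ty_t$ differ from $\mu_t$ by at most $8D^{-16}\cdot20D^{12}\mu\le\mu/2$. Thus $\sigma_ty_t$ increases with slope at least $\mu/2$, and all steps use their $i$-th slope for $s\in(n_i,n_{i+1})$. The final state vanishes for $s\le n_1$, so it equals $G(s)w+H(s)w'$.

Finally, let $s$ be a half-integer. Then $\sigma_ty_t(s)$ is at distance at least $\mu/4$ from every threshold of step $t$. Starting from $z$ instead of $0$ changes each reading by at most $2\|z\|\le\mu/4$, again by induction. The same affine pieces are therefore used, and the final state changes by $S_8\cdots S_1z=z$. ∎

We now compose folding maps, as is done for deep networks in [12]. Let $s_0=\theta$. For $1\le j\le k$, put $Q_j=2(2m+1)^{k-j}$ and

$$s_j=s_{j-1}+2\sum_{i=1}^{2m}(-1)^i(s_{j-1}-iQ_j)^+ .$$

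On $\Theta$, the value $s_j$ is the distance from $s_{j-1}$ to the nearest multiple of $2Q_j$. It is a half-integer in $(0,Q_j)$. Since $Q_j$ is even, each fold maps every pair $\{2l+\frac12,2l+\frac32\}$, $l\in\mathbb Z$, in its domain onto a pair of the same form. Hence $s_k-1$ takes both values $\pm\frac12$ on each of the $(2m+1)^k$ such pairs in $\Theta$.

**Lemma 8** *There is a program of length $T$ with affine offsets whose output on $\Theta$ is $s_k-1$. Its thresholds and its readings on $\Theta$ have absolute value at most $\exp(O(k^2T))$.*

**Proof.** Form a list of functions on $\Theta$, starting with $1$ and $\theta$. For $j=1,\dots,k$, append the pair $G(s_{j-1}),H(s_{j-1})$ with knots $Q_j,3Q_j,\dots,(2m-1)Q_j$. Then append the pair with knots $2Q_j,4Q_j,\dots,2mQ_j$. All listed functions take values in $[0,Q]$. Each $s_j$ is a linear combination of the functions listed up to level $j$, with coefficients of absolute value at most $2/\varepsilon$.

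Consider programs whose offsets are given as linear combinations of listed functions. The *size* of such a program is the largest absolute value of a coefficient or threshold, or norm of a state on $\Theta$. Start with the program of length one with offset $s_k-1$. We remove the $2k$ pairs from the end of the list, multiplying the length by nine each time.

Let $G(s),H(s)$ be the last remaining pair, and let the current program have length $L$ and size at most $B$. We insert eight steps before each old step. Just before the $i$-th insertion, the new state will equal the old state plus $G(s)w_0+H(s)w_0'$, with $\|w_0\|,\|w_0'\|\le B_i$. Here $B_i=\Lambda^{i-1}B$, for a suitable $\Lambda=(DQ/\varepsilon)^{O(1)}$. Initially $w_0=w_0'=0$.

Write the offset of old step $i$ as $\varphi^-+bG(s)+b'H(s)$, where $\varphi^-$ uses only earlier listed functions. Let $e$ be its direction. Apply Lemma 7 with

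$$\mu=24QB_i,\qquad\lambda=b-\langle e,w_0\rangle,\qquad\lambda'=b'-\langle e,w_0'\rangle .$$

The state has norm at most $3QB_i=\mu/8$, as required. The inserted offsets are multiples of $s$, so they also use only earlier functions.

After the eight inserted steps, perform the old step with offset $\varphi^-$. It has the same reading as in the old program, and so adds the same vector. The invariant is restored with $w_0+w$ and $w_0'+w'$. The bounds in Lemma 7 show that all new coefficients, thresholds and states are bounded by $B_{i+1}$.

The new program has the same output and size at most $\Lambda^LB$. The lengths $L$ in the $2k$ removals sum to less than $T$, and $\log\Lambda=O(k^2)$. ∎

**Realizing the weights.** The network offers only the weights $c_j$. Gates in one run that have the same offset act as a single gate whose weight is their sum. We show that such sums approximate any weight in (8) with exponential accuracy. The next lemma combines the pigeonhole argument for the Prouhet–Tarry–Escott problem with a peaking polynomial of the kind used by Borwein, Erdélyi and Kós [1].

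**Lemma 9** *For each integer $d\ge1$ there are $L=O(d^6)$ and $\chi_1,\dots,\chi_L\in\{0,\pm1\}$ such that the first nonzero moment $\pi_i=\sum_l\chi_ll^i$, $i\ge0$, has index in $[d,32d]$.*

**Proof.** It suffices to obtain an index in $[d,8d]$ for $d\ge4$. Let $a=\lceil4\log_2d\rceil$ and $L=2^ad^2\le2^{3a/2}$. Consider the $ad^2$ integers $2^jb$ with $0\le j<a$ and $d^2\le b<2d^2$. They are distinct and less than $L$.

The power sums of orders $0,\dots,d-1$ of their subsets take at most $L^{d(d+1)/2}<2^{ad^2}$ joint values. So two distinct subsets have the same power sums. Let $\chi$ be the difference of their indicators. Then $\pi_i=0$ for $i<d$.

Let $l^*$ be the largest point in the support of $\chi$. The ratio of each of our integers to the next is at most $1-1/(2d^2)$. Hence the $j$-th integer $l$ below $l^*$ satisfies $1-l/l^*\ge\min(j,d^2)/(4d^2)$.

The Fejér polynomial, defined by $\Gamma(\sin^2\phi)=\big(\frac{\sin4d\phi}{4d\sin\phi}\big)^2$, has degree $4d-1$. It satisfies $\Gamma(0)=1$ and $0\le\Gamma(y)\le1/(16d^2y)$ on $(0,1]$. Therefore

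$$\sum_{l<l^*}|\chi_l|\,\Gamma(1-l/l^*)^2\le\frac1{16}\Big(2+\frac a{d^2}\Big)<1 .$$

It follows that $\sum_l\chi_l\Gamma(1-l/l^*)^2\ne0$, so some moment of order less than $8d$ is nonzero. ∎

**Lemma 10** *If $\kappa$ is a sufficiently large absolute constant, then every run contains, for every $\gamma\in[\varepsilon/(4D^3),\varepsilon D^3]$, a set of gates with $|\sum c_j-\gamma|\le\exp(-T^2)$.*

**Proof.** All implied constants in this proof are independent of $\kappa$.

*Taylor coefficients.* Let $\delta$ be the common value of $\delta_j$ on the run, and let $N'=N+\delta$. Partial fractions give $\nu^3c_j=\bar c(j+\delta)$, where

$$\bar c(y)=\frac{\nu^3N}{N'+1}\big(\psi(y)+\psi(N'-y)\big),\qquad\psi(y)=\frac1{N'y}-\frac1{(N'+2)(y+1)} .$$

On the run, $\bar c=\Theta(1)$. Moreover,

$$\frac{|\psi^{(i)}(y)|}{i!}=y^{-i-1}\Big[\frac1{N'}-\frac{(y/(y+1))^{i+1}}{N'+2}\Big].$$

The bracket is positive and decreasing in $y$. For $\nu\le y\le2\nu+1$, it is $\Omega(\nu^{-2})$ and $O((i+1)\nu^{-2})$. Since $N'-y\ge2y$ there, the term $\psi(N'-y)$ contributes at most half as much as $\psi(y)$ to each derivative. So there is an absolute constant $C$ such that the Taylor coefficients of $\bar c$ at any point of the run satisfy

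$$(C\nu)^{-i}\le|\bar c_i|\le(C/\nu)^i\qquad(i\ge1). \tag{9}$$

*One scale.* Split the run into residue classes modulo $K=\lceil\nu^{1/8}\rceil$. Let $\frac14\exp(-T^2)\le\eta\le\nu^{-1/10}$. We claim that each class contains two sets of $T^{O(1)}$ gates whose $\bar c$-sums differ by an amount in $[\eta,2\eta]$.

Let $d$ be the least positive integer with $\nu^{-3d/4}\le\eta$. Then $\eta\le\nu^{-d/10}$ and $d\le T^2$. Take $\chi$ and $L=T^{O(1)}$ from Lemma 9. Let $y_0$ correspond to the first gate of the class. For $0\le h\le h_1=\lfloor J/(2KL)\rfloor$, consider

$$\Delta(h)=\sum_l\chi_l\,\bar c(y_0+Khl)=\sum_{i\ge d}\bar c_i\pi_i(Kh)^i .$$

For positive integers $h$, this is a signed sum over distinct gates of the class.

By (9), term $i$ has absolute value at most $L(CKhL/\nu)^i\le L(C/T^2)^i$. Truncating at degree $E=T^3$ gives a polynomial $\Delta_E$ within $\eta/4$ of $\Delta$. If $\kappa$ is large, then $h_1\ge10E^2$ and

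$$|\Delta_E(h)|\le\big(T^{O(1)}\nu^{-7/8}\big)^d\le\eta\qquad(0\le h\le10E^2). \tag{10}$$

Let $M(h)$ be the maximum of $|\Delta_E|$ on $[0,h]$. Markov's inequality says that the derivative of a polynomial of degree at most $E$ on an interval of length $h$ is bounded by $2E^2/h$ times its maximum modulus. Apply it $i$ times, where $i\le32d$ is the index of the first nonzero moment. Since $|\pi_i|\ge1$, (9) gives, for large $\kappa$,

$$M(h_1)\ge\Big(\frac{Kh_1}{2CE^2\nu}\Big)^i\ge T^{-O(d)}>2\eta. \tag{11}$$

For an integer $h\ge10E^2$, every point of $[0,h]$ is within distance one of an integer in $[0,h-1]$. As in Ehlich and Zeller [4], Markov's inequality then gives

$$M(h)\le\tfrac54\max\{|\Delta_E(l)|:l=0,\dots,h-1\}. \tag{12}$$

By (11) and (12), some integer $h\in[0,h_1)$ has $|\Delta_E(h)|>\frac54\eta$. The least such $h$ exceeds $10E^2$ by (10), so (12) gives $|\Delta_E(h)|\le\frac{25}{16}\eta$. Thus $|\Delta(h)|\in[\eta,2\eta]$, which proves the claim.

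*All scales.* Let $\eta_l=2^{-l}\nu^{-1/10}$ for $0\le l\le l_1$, where $l_1$ is least with $2\eta_{l_1}\le\exp(-T^2)$. Let $C'=O(1)$ bound $\bar c$ on the run. Apply the claim in $\lceil C'/\eta_0\rceil$ classes with $\eta_0$, and in two further classes with each other $\eta_l$. For large $\kappa$, this uses fewer than $K$ classes.

Each resulting difference is at most $2\eta_{l_1}$ plus the sum of the differences at smaller scales, and the total of all differences is at least $C'$. Their subset sums therefore approximate every point of $[0,C']$ within $2\eta_{l_1}$.

The target $\nu^3\gamma$ lies in $[\nu^{1/3},\nu^{2/3}]$. Start with the lighter set from each pair; these sets have total at most $KT^{O(1)}<\nu^{1/3}$. Add gates from an unused class until the deficit lies in $[0,C']$. This is possible because the class has at least $\nu^{3/4}$ gates. Finally, exchange suitable lighter sets for their heavier partners. ∎

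We can now prove the lower bound.

**Theorem 2** *There is a constant $c>0$ such that, for all large $n$, some game with at most $n$ nodes has a segment along which one sender switches between constrained and unconstrained at least $n^{c\log n}$ times. Only the loads vary. The $C_j$ and $\beta_j$ are fixed integers at most $n^3$, and total capacity is at least total load throughout.*

**Proof.** Take the program of Lemma 8, and let $B=\exp(O(k^2T))$ bound its readings and thresholds. For $t<T$, write its $t$-th offset as $\phi_t$ and its $t$-th function as $\sum_i\gamma_{ti}(\sigma y-b_{ti})^+$.

Assign the $m$ terms to the $m$ runs of stage $t$ that have sign $\sigma$. In the run for term $i$, use Lemma 10 to select gates whose total weight is within $\exp(-T^2)$ of $\gamma_{ti}$. Give these gates the offset $\varphi_j=\phi_t-\sigma b_{ti}$.

Give every unselected gate a constant offset of sign $-\sigma_j$, so large that the gate does nothing in (7) for $\theta\in\Theta$. Let $\varphi_N$ be the last offset of the program.

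The value $\langle e_t,z\rangle$ does not change within stage $t$. So (7) executes the program with each weight changed by at most $\exp(-T^2)$. The norm of the error in the state after step $t$ satisfies

$$\mathrm{err}_t\le2\,\mathrm{err}_{t-1}+2DmB\exp(-T^2).$$

The output therefore changes by at most $2^{T+1}DmB\exp(-T^2)<\frac12$. Hence $y_N$ has the sign of $s_k-1$ on $\Theta$.

Apply Lemma 4, taking $\tau$ small enough that also $|\tau a_i|\le\frac12$ for $0\le\theta\le Q$. The loads are positive and sum to at most $N^3$. Sender $0$ changes status at least $(2m+1)^k>81^{k^2}$ times. The game has $2N=28\cdot81^{(\kappa+2)k}$ nodes. Taking the largest $k$ for which this is at most $n$ completes the proof. ∎

The unsent load of sender $0$ is alternately zero and positive, so the equilibrium flow itself has $n^{\Omega(\log n)}$ affine pieces. By Lemma 1 and Theorem 1, this is tight up to the constant in the exponent.

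**Corollary 1** *Suppose that a deterministic algorithm decides, for all games with at most $n$ nodes, whether a given sender is constrained. Suppose that it accesses the data in at most $\ell$ adaptive rounds, each testing the signs of at most $q$ affine functions. Then $(2q+1)^\ell\ge n^{c\log n}$ for all large $n$. In particular, $q=n^{O(1)}$ requires $\ell=\Omega(\log n)$.*

**Proof.** Restrict the input to the segment of Theorem 2. Each round divides an interval of inputs not yet distinguished into at most $2q+1$ intervals, counting single points. The answer is constant on each final interval. ∎

The ordering method of [16] fits into three such rounds: sort the senders and the receivers, sort keys that are then linear in the data, and test the multipliers of every prefix. By Corollary 1, no choice of such keys, and no bounded number of further rounds of this kind, makes the method correct for all instances of (1).
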